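\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate,hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Epl}{\mathbb{E}_{\mathrm{pl}}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Verifying the Injectivity of Random ReLU-Layers:\\ Thresholds for Width, Bias and Radius}
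\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A ReLU-layer with $m\geq 7n$ Gaussian neurons on $\RR^n$ and non-positive bias is injective with high probability. We study when this can be verified efficiently for the sampled weights. Polynomial-time spectral tests prove stable injectivity on the ball of radius $r$ for all biases below $-r\,n^{3/4}m^{-1/2}\log n$, and on all of $\RR^n$ at zero bias once $m\geq n^2\log^3 n$. If the weights are promised to be in general position, these thresholds become $-3r\sqrt{n/m}$ and $n^{4/3}\log n$. We prove unconditionally that sum-of-squares certificates of degree $n^{\delta(\varepsilon)}$ improve none of the four thresholds by a factor $n^{\varepsilon}$. For the bias in general position the two bounds differ only by a constant factor. In particular, random layers of fixed redundancy at least $7$ are stably invertible at zero bias, but no level of the sum-of-squares hierarchy below a power of $n$ proves it.
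\end{abstract}

\section{Introduction}
A ReLU-layer sends $x\in\RR^n$ to $\max(0,Wx-\alpha)\in\RR^m$, where $W$ is a weight matrix and $\alpha$ a bias vector. Invertible architectures and generative priors for inverse problems need this map to be injective. Bruna et al.\ \cite{bruna} and Puthawala et al.\ \cite{puth} characterized injectivity by a spanning condition on the active neurons. The condition ranges over exponentially many activation patterns, so it does not tell how to check a given layer.

Haider, Ehler and Balazs \cite{heb23} took up this verification problem. They restricted the input to a ball and computed from $W$ a bias below which the layer is provably injective. Their polytope bias estimation enumerates the facets of the convex hull of the weight vectors, which is feasible in fixed dimension, and they left open how far the estimate is from the best possible; see also \cite{heb24}. Since then, Froese, Grillo and Skutella \cite{fgs} have shown that deciding injectivity is coNP-complete in the worst case. For Gaussian weights and zero bias, Maillard et al.\ \cite{mbbdn} predicted a sharp injectivity threshold at $m/n\approx 6.698$. Xie \cite{xie} proved their variational formula and showed that the threshold is below $7$. These results leave open what can be \emph{verified} about a typical layer in high dimension.

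We answer this question for Gaussian weights, the standard initialization, by giving polynomial-time tests and matching lower bounds for the sum-of-squares hierarchy. There are two versions of the problem. In the first, the verifier must prove a lower frame bound for the active neurons, which is a stability guarantee for the inverse. In the second, the verifier may assume that the weights are in general position. Table~\ref{tab} shows the outcome.

\begin{table}[h]
\centering
\begin{tabular}{lcc}
\toprule
 & width needed at zero bias & best bias on $\BB_r$ for smaller $m\geq7n$\\
\midrule
injectivity holds \cite{xie} & less than $7n$ & --\\
verifiable in general position & $n^{4/3+o(1)}$ & $-\Theta\big(r\sqrt{n/m}\big)$\\
verifiable with a frame bound & $n^{2+o(1)}$ & $-r\,n^{3/4+o(1)}/\sqrt m$\\
\bottomrule
\end{tabular}
\caption{Thresholds for weights with independent $\mathcal N(0,1)$ entries. In the last two rows, the upper bounds are algorithms and the lower bounds concern sum-of-squares certificates.}\label{tab}
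\end{table}

Our proofs draw on average-case complexity. The tests use the Cauchy--Schwarz argument for random cubic forms of Ge and Ma \cite{gema}, to which we add a trimming step that removes the dominant diagonal terms. Diakonikolas, Hopkins, Pensia and Tiegel \cite{dhpt} certify sparse singular values of Gaussian matrices, nearly up to the threshold that Mao and Wein \cite{maowein} found for planted sparse vectors. Together with the first step of our Theorem~\ref{thm:cubic}, their result would give a test in general position for $m\geq n^{4/3+\varepsilon}$. We give a direct test that works at $m\geq n^{4/3}\log n$. The lower bounds use quiet planting \cite{bkw} and pseudo-calibration \cite{bhkkmp}. The closest results concern planted affine planes \cite{gjjpr} and non-Gaussian component analysis \cite{dkpp}. The theorem of \cite{dkpp} reaches degree about $\sqrt{\log n}$ and needs a non-degenerate planted law with polylogarithmic moment growth. Our planted laws are atomic and can have polynomially large moments, so we give a separate, self-contained argument.

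Section~\ref{sec:context} fixes the setting and Section~\ref{sec:main} states the thresholds. Section~\ref{sec:tests} describes the tests, and Section~\ref{sec:lower} explains the lower bounds. Proofs are collected in the appendix.

\section{Mathematical Context}\label{sec:context}
\subsection{ReLU-layers and Frames}
Let $X=(x_i)_{i\in I}\subseteq\RR^n$, $I=\{1,\dots,m\}$, be the rows of $W$. Following \cite{heb23}, we write
\[
C_\alpha x=\big(\max(0,\ip{x}{x_i}-\alpha_i)\big)_{i\in I},\qquad I_x^\alpha=\{i\in I:\ip{x}{x_i}\geq\alpha_i\}
\]
for the layer and its active set. Let $\BB_r$ be the closed ball of radius $r$, with $\BB_\infty=\RR^n$. Two quantities govern injectivity:
\[
A_0(\alpha,r)=\min_{x\in\BB_r}\ \min_{\|v\|=1}\ \sum_{i\in I_x^\alpha}\ip{v}{x_i}^2,
\qquad
m_0(\alpha,r)=\min_{x\in\BB_r}|I_x^\alpha| .
\]
The layer is injective on $\BB_r$ if and only if $A_0>0$, in which case $X$ is called $\alpha$-rectifying \cite{heb23,heb24}. The neurons that are active at the midpoint of $x,x'\in\BB_r$ give the stability bound $\|C_\alpha x-C_\alpha x'\|\geq\frac12\sqrt{A_0}\,\|x-x'\|$, cf.\ \cite{fh}. If $X$ is in general position, meaning that any $n$ of its elements form a basis, then injectivity is equivalent to $m_0\geq n$. Once injectivity is known, reconstructing $x$ from $C_\alpha x$ is a convex feasibility problem.

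Neither $A_0$ nor $m_0$ decreases when biases are lowered or neurons are added. We consider $\alpha\leq0$. In that case $I_{\lambda x}^\alpha\subseteq I_x^\alpha$ for $\lambda\geq1$, so for finite $r$ both minima are attained at $\|x\|=r$.

We call $X$ \emph{Gaussian} if $W$ has independent $\mathcal N(0,1)$ entries. For Gaussian frames we assume $6n\leq m\leq n^3$, since further neurons can be discarded. An event holds \emph{with high probability} (w.h.p.) if its probability tends to one as $n\to\infty$.

\subsection{Tests and Certificates}
A \emph{test} for a property is a deterministic algorithm that accepts $X$ only if $X$ has the property. It must be correct for every input, and randomness enters only when we ask how often it accepts. Our tests use arithmetic and extreme eigenvalues of matrices of polynomial size.

The lower bounds concern the sum-of-squares hierarchy, on which the semidefinite methods for verifying ReLU networks are based \cite{rsl,clmp}. The variables are an input $x\in\RR^n$, a direction $v\in\RR^n$ and an activation pattern $a\in\{0,1\}^m$. The \emph{constraints} are the polynomials
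\begin{equation}\label{eq:constraints}
(2a_i-1)(\ip{x}{x_i}-\alpha_i)\ \ (i\in I),\quad r^2-\|x\|^2,\quad \|x\|^2-\tfrac{r^2}{8},\quad 2-\|v\|^2,\quad \|v\|^2-\tfrac12 .
\end{equation}
They are non-negative when $\|x\|=r$, $\|v\|=1$ and $a$ is the indicator of $I_x^\alpha$.

\begin{definition}[Certificate]\label{def:cert}
A certificate of degree $d$ for $f\geq0$ is an identity on $\RR^n\times\RR^n\times\{0,1\}^m$ that expresses $f$ as a finite sum of terms $g_1\cdots g_j\,p^2$. Here $0\leq j\leq d$, each $g_l$ is a constraint, and $p$ is a polynomial of degree at most $d$. Certificates for $A_0\geq c$ and for $m_0\geq c$ refer to
\[
f=\sum_{i\in I}a_i\ip{v}{x_i}^2-c\|v\|^2\qquad\text{and}\qquad f=\sum_{i\in I}a_i-c .
\]
\end{definition}
The coefficients may be of any size and may depend on $X$ in any way.

\section{Verifiable Injectivity of $C_\alpha$ on $\BB_r$}\label{sec:main}

\begin{theorem}[Verification with a frame bound]\label{thm:A}
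There are polynomial-time tests such that the following holds for Gaussian $X$ and $0<r<\infty$.
\begin{enumerate}[(i)]
\item W.h.p.\ a test proves $A_0(\alpha,r)\geq1$ for all $\alpha\leq-r\,n^{3/4}m^{-1/2}\log n$.
\item If $m\geq n^2\log^3n$, then w.h.p.\ a test proves $A_0(\alpha,\infty)\geq1$ for all $\alpha\leq0$.
\item For every $\varepsilon>0$ there is $\delta>0$ with the following property. If $m\leq n^{2-\varepsilon}$ and $K>0$ is fixed, then w.h.p.\ no bias vector with entries in $[-r\,n^{3/4-\varepsilon}m^{-1/2},0]$ has a certificate of degree $n^\delta$ for $A_0(\alpha,r)\geq n^{-K}$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Verification in general position]\label{thm:B}
There are polynomial-time tests such that the following holds for Gaussian $X$ and $0<r<\infty$.
\begin{enumerate}[(i)]
\item W.h.p.\ a test proves $m_0(\alpha,r)\geq n$ for all $\alpha\leq-3r\sqrt{n/m}$.
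\item If $m\geq n^{4/3}\log n$, then w.h.p.\ a test proves $m_0(\alpha,\infty)\geq n$ for all $\alpha\leq0$.
\item For every $\varepsilon>0$ there is $\delta>0$ with the following property. If $m\leq n^{4/3-\varepsilon}$, then w.h.p.\ no bias vector with entries in $[-\frac16r\sqrt{n/m},0]$ has a certificate of degree $n^\delta$ even for $m_0(\alpha,r)\geq 2n/3$.
\end{enumerate}
\end{theorem}

Both parts (iii) hold for all biases in the given range simultaneously. They therefore cover non-constant biases that are computed from $X$, as in \cite{heb23}.

\textbf{The uncertifiable statements are true.}
Let $m\geq7n$. By \cite[Section 4.1]{xie}, w.h.p.\ every $x\neq0$ has at least $1.05n$ positive coefficients among the first $7n$. By \cite[(A.5)]{xie}, every such sub-collection has lower frame bound at least $cn$. Hence $m_0>n$ and $A_0\geq cn$ for all $\alpha\leq0$ and all radii.

\textbf{The verifiable radius.}
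Fix the redundancy $m/n\geq7$ and a bias $\alpha\equiv-b<0$. The layer is injective on all of $\RR^n$. The radius on which this can be verified is $\Theta(b)$ if general position is assumed, and $b\,n^{-1/4+o(1)}$ if a frame bound is required.

\textbf{Scope.}
The lower bounds rest on no conjecture, but they concern Definition~\ref{def:cert} and not all polynomial-time algorithms. The correctness proofs of three of our tests sort the coefficients by size, and we do not claim that they are certificates in the narrow sense of Definition~\ref{def:cert}. The lower bounds tolerate extra information of this kind; see Remark~\ref{rem:robust}.

\section{Spectral Bias Estimation}\label{sec:tests}
The results of this section hold for every frame, so they also apply to trained weights.

\subsection{Lower Frame Bounds}
Let $A\leq B$ be the extreme eigenvalues of $W^\top W$, and put
\[
\ell=\max_i\|x_i\|^2,\quad \mu=\max_{i\neq j}|\ip{x_i}{x_j}|,\quad P_i=x_ix_i^\top,\quad N_i=\sum_{j\neq i}\ip{x_i}{x_j}P_j,\quad N=\sum_iP_i\otimes N_i .
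\]
Matrix norms without a subscript are operator norms. Define $\Gamma\geq0$ by
\[
\Gamma^2=2\mu\ell B+\|N\|+4\ell\max_i\|N_i\|+4\mu\ell^2 .
\]
The cubic form $\sum_i\ip{x}{x_i}\ip{v}{x_i}^2$ is large when $x$ and $v$ are aligned with a single frame element. The next lemma removes this effect while losing little energy.

\begin{lemma}\label{lem:trim}
For a unit vector $v$ let $H(v)=\{i:\ip{v}{x_i}^2>2\mu\}$. Then
\[
\sum_{i\in H(v)}\ip{v}{x_i}^2\leq2\ell\qquad\text{and}\qquad\Big\|\sum_{i\notin H(v)}\ip{v}{x_i}^2\,x_i\Big\|\leq\Gamma .
\]
\end{lemma}

Let $A_2$ be the minimum of $\sum_i\ip{P_i}{Z}^2$ over symmetric matrices $Z$ with $\|Z\|_F=1$. This is again an eigenvalue.

\begin{theorem}[Spectral bias estimation]\label{thm:sbe}
If $b>0$ and $\alpha\leq-b$, then
\begin{equation}\label{eq:sbe1}
A_0(\alpha,r)\geq\frac{b(A-2\ell)-r\Gamma}{b+r\sqrt\ell}.
\end{equation}
If $\mu>0$ and $\alpha\leq0$, then
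\begin{equation}\label{eq:sbe2}
A_0(\alpha,\infty)\geq\frac1{2\sqrt\ell}\Big(\frac{A_2/2-4\ell^2}{\sqrt{2\mu}}-\Gamma\Big).
\end{equation}
\end{theorem}

Thus, when $A>2\ell$, the layer is injective on $\BB_r$ for every bias below $-r\Gamma/(A-2\ell)$. No facets are needed to compute this estimate.

\subsection{Counting Active Elements}
On the ball, first and second moments suffice.

\begin{lemma}\label{lem:count}
If $b>0$, $\alpha\leq-b$ and $b(m-n)>r\big(\|W^\top\one\|+\sqrt{nB}\big)$, then $m_0(\alpha,r)\geq n$.
\end{lemma}

At zero bias, an input with few active neurons has an almost sparse coefficient vector. We rule this out through a third trace moment. Let $U,V\in\RR^{M\times n}$ be two disjoint groups of rows of $W$, with rows $u_j$ and $v_i$. Write $\circ$ for the entrywise product and put
\[
G=UU^\top,\qquad \Pi=\Id-\tfrac1M\one\one^\top,\qquad G_2=\Pi(G\circ G)\Pi .
\]
For $w\in\RR^n$ let $D_w=\diag(Uw)$ and $T_w=\Pi D_wGD_w\Pi-G_2$. Consider the space of matrices $Z=\Pi Z\Pi$ with the Frobenius inner product. On it, let $\cJ$ be the linear map that fixes the traceless matrices and sends $\Pi$ to $M^{-1/2}\Pi$, and let
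\[
\mathcal E(Z)=\sum_{i=1}^M\big(T_{v_i}ZT_{v_i}-\E_w\,T_wZT_w\big),\qquad w\sim\mathcal N(0,\Id).
\]
By Wick's formula the expectation is an explicit polynomial in the entries of $G$ and $Z$. Hence $\gamma=\|G_2\|$ and $\theta=\|\cJ\mathcal E\cJ\|$ can be computed in polynomial time.

\begin{theorem}\label{thm:cubic}
Let $k=10^4n\leq M/100$. Suppose that the eigenvalues of $U^\top U$ and $V^\top V$ lie in $[0.99M,1.01M]$, that $\|U^\top\one\|,\|V^\top\one\|\leq2\sqrt{Mn}$, and that
\begin{equation}\label{eq:cubic}
k^2\gamma+\big(3M^3k^2\gamma+3k^3\theta\big)^{1/2}\leq M^3/2 .
\end{equation}
Then $m_0(0,\infty)\geq n$.
\end{theorem}

\section{Optimality of the Estimates}\label{sec:lower}
\subsection{Quiet Obstructions to Injectivity}
A failure of injectivity can be described by the empirical law of the pairs $(\ip{x}{x_i},\ip{v}{x_i})$. We look for laws that describe a failure and whose low moments are hard to tell from Gaussian ones.

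\begin{definition}\label{def:quiet}
Let $\nu$ be a law on $\RR^2$ with at most six atoms, and let $\rho$ be the largest norm of an atom. It may depend on $n$. We call $\nu$ \emph{$\varepsilon$-quiet} if $y\sim\nu$ has mean zero and identity covariance, and
\[
\rho^2\leq n^{1/2-\varepsilon},\qquad m\,\|\E\, y^{\otimes3}\|_F^2\leq n^{3/2-\varepsilon},\qquad m\,(\E\|y\|^4)^2\leq n^{2-\varepsilon}.
\]
\end{definition}

These conditions explain the exponents. Suppose that $y_2=0$ whenever $y_1>-b$, so that $v$ is orthogonal to all active elements. Then $\E y_1y_2^2\leq-b$, and quietness requires $b\ll n^{3/4}/\sqrt m$ and $m\ll n^2$. Suppose instead that $y_1>-b$ has probability less than $n/m$. Then $b\lesssim\sqrt{n/m}$ and $\E y_1^4\gtrsim m/n$, and quietness requires $m\ll n^{4/3}$. Appendix~\ref{app:iii} gives laws that attain these bounds.

\subsection{Pseudo-Solutions}
The next theorem says that sum-of-squares cannot exclude a quiet law. Let $Y$ be the set of first coordinates of the atoms of $\nu$. A function of $(x,v,y)\in\RR^n\times\RR^n\times Y^m$ has \emph{degree} at most $d$ if it is a linear combination of products of at most $d$ factors, each a coordinate of $(x,v)$ or a function of a single $y_i$. The label $y_i$ stands for $2\ip{x}{x_i}$, and we write $a_i=\one[y_i>0]$.

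\begin{theorem}\label{thm:pseudo}
Fix $0<\varepsilon\leq\frac1{10}$ and $K>0$. Let $X$ be Gaussian, let $\nu$ be $\varepsilon$-quiet and let $d=\lfloor n^{\varepsilon/150}\rfloor$. Let $\Theta\subseteq[-n,n]$ be a deterministic set of at most $n$ numbers, each at distance at least $\rho\,n^{-1/2+\varepsilon}$ from $Y/2$. Consider, for $i\in I$ and $\theta\in\Theta$, the constraints
\begin{equation}\label{eq:constraints2}
\begin{gathered}
\sgn(y_i/2-\theta)\,(\ip{x}{x_i}-\theta),\qquad n^{1/4}\pm\ip{v}{x_i},\\
1-\|x\|^2,\qquad\|x\|^2-\tfrac18,\qquad2-\|v\|^2,\qquad\|v\|^2-\tfrac12 .
\end{gathered}
\end{equation}
W.h.p.\ there is a linear functional $\pE$ on the functions of degree at most $4d$ such that $\pE1=1$ and:
\begin{enumerate}[(a)]
\item $\pE[g_1\cdots g_j\,p^2]\geq0$ for all $0\leq j\leq d$, all constraints $g_l$ and all $p$ of degree at most $d$.
\item If every atom of $\nu$ with positive first coordinate has second coordinate zero, then $\pE\sum_ia_i\ip{v}{x_i}^2\leq n^{-K-1}$.
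\item If the first coordinate of $\nu$ is positive with probability at most $n/(2m)$, then $\pE\sum_ia_i\leq0.6n$.
\end{enumerate}
\end{theorem}

The difficult part is positivity. We use that noise turns a positive semidefinite function into a sum of squares of smooth functions. The role of noise goes back to Hopkins et al.\ \cite{hkprss}, and approximation by low-degree squares to Lee, Raghavendra and Steurer \cite{lrs}. Let $\cT_tQ(V)=\E\,Q(e^{-t}V+\sqrt{1-e^{-2t}}\,\Xi)$ be the Ornstein--Uhlenbeck semigroup, with $\Xi$ standard Gaussian.

\begin{lemma}\label{lem:peel}
Let $Q_0$ be a measurable matrix-valued function with $0\preceq Q_0\preceq\Id$. Define $F_i=\cT_tQ_i$ and $Q_{i+1}=4(F_i-F_i^2)$. Then $0\preceq Q_i\preceq\Id$ for all $i$, and for every $L\geq1$,
\[
\cT_{Lt}Q_0=\sum_{i=0}^{L-1}4^{-i}\,\cT_{(L-1-i)t}(F_i^2)+4^{-L}Q_L .
\]
\end{lemma}

Noise blurs the planted coefficients, while part (b) needs them to arbitrary inverse polynomial accuracy. We therefore split the columns of $W$ into a bounded number of blocks. Each block cancels the noise left by the previous ones, and Lemma~\ref{lem:peel} is applied to one block at a time.

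\begin{remark}\label{rem:robust}
Theorem~\ref{thm:pseudo} covers more than Definition~\ref{def:cert} needs. The lower bounds persist if the certificate may assume $|\ip{x}{x_i}|\leq rn^{1/4}$ and $|\ip{v}{x_i}|\leq n^{1/4}$ for all $i$, which makes the trimming in Lemma~\ref{lem:trim} unnecessary. They also persist if it may use Boolean variables that compare the coefficients $\ip{x}{x_i}$ with further thresholds $r\theta$, $\theta\in\Theta$.
\end{remark}

\section{Conclusion}
For Gaussian ReLU-layers, injectivity, its verification in general position and its verification with a stability bound set in at the widths $n$, $n^{4/3}$ and $n^2$. Below the last two widths, verification on a ball requires a negative bias, and eigenvalue computations give essentially the best bias that sum-of-squares can certify. It remains open whether the same thresholds hold for all efficient algorithms under a standard complexity assumption, and whether Theorem~\ref{thm:A}(iii) extends to arbitrarily small positive frame bounds. The results suggest that layers which must be both narrow and verifiably injective should be built with structure, such as pairs of opposite weight vectors.

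\appendix
\section{Proofs}
Auxiliary notation is local to each subsection. We use three standard tools.

First, let $H_i$ be fixed symmetric $q\times q$ matrices, $\epsilon_i$ independent signs, and $S_i$ independent centered symmetric random $q\times q$ matrices. Then \cite{tropp}
\begin{align}
\E\Big\|\sum\epsilon_iH_i\Big\|&\leq C\sqrt{\log 2q}\,\Big\|\sum H_i^2\Big\|^{1/2},\label{eq:khin}\\
\E\Big\|\sum S_i\Big\|&\leq C\sqrt{\log 2q}\,\Big\|\sum\E S_i^2\Big\|^{1/2}+C\log(2q)\big(\E\max_i\|S_i\|^2\big)^{1/2}.\label{eq:ros}
\end{align}
Second, $\E\|\sum_{i\neq j}\epsilon_i\epsilon_jH_{ij}\|\leq4\,\E\|\sum_{i\neq j}\epsilon_i\epsilon_j'H_{ij}\|$ for an independent copy $\epsilon'$ of $\epsilon$ (decoupling, \cite{dg}). Third, a polynomial $f$ of degree $a$ in Gaussian variables, with values in a Hilbert space, satisfies $\|f\|_{L^q}\leq(q-1)^{a/2}\|f\|_{L^2}$ for $q\geq2$ (hypercontractivity, \cite{janson}).

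\subsection{Lemma \ref{lem:trim} and Theorem \ref{thm:sbe}}
\begin{proof}
Let $\|v\|=1$, $t_i=\ip{v}{x_i}^2$, $H=H(v)$ and $E=\sum_{i\in H}t_i$. Gershgorin's theorem for the Gram matrix of $(x_i)_{i\in H}$ gives $E\leq\ell+\mu|H|\leq\ell+E/2$, so $E\leq2\ell$. Next,
\[
\Big\|\sum_{i\notin H}t_ix_i\Big\|^2=\sum_{i\notin H}t_i^2\|x_i\|^2+(v\otimes v)^\top N(v\otimes v)-2\sum_{i\in H}t_i\,v^\top N_iv+\sum_{\substack{i,j\in H\\ i\neq j}}t_it_j\ip{x_i}{x_j}.
\]
The four terms are bounded by the four terms of $\Gamma^2$. This proves the lemma.

For \eqref{eq:sbe1} we may take $\alpha\equiv-b$. Let $x\in\BB_r$ and $y_i=\ip{x}{x_i}$. Inactive indices have $y_i+b<0$, hence
\[
b(A-2\ell)-r\Gamma\leq\sum_{i\notin H}(y_i+b)t_i\leq(b+r\sqrt\ell)\sum_{i\in I_x^\alpha}t_i .
\]
For \eqref{eq:sbe2} we may take $\alpha=0$ and $\|x\|=1$. Then
\[
2\sqrt\ell\sum_{i\in I_x^0}t_i\geq\sum_{i\notin H}(|y_i|+y_i)t_i\geq\frac1{\sqrt{2\mu}}\sum_{i\notin H\cup H(x)}y_i^2t_i-\Gamma .
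\]
Each of $H$ and $H(x)$ contributes at most $2\ell^2$ to $\sum_iy_i^2t_i$. The full sum equals $\sum_i\ip{P_i}{Z}^2$ for $Z=(xv^\top+vx^\top)/2$, and $\|Z\|_F^2\geq1/2$. So the full sum is at least $A_2/2$.
\end{proof}

\subsection{Lemma \ref{lem:count} and Theorem \ref{thm:cubic}}
\begin{proof}
For the lemma, take $\alpha\equiv-b$ and suppose that $|I_x^\alpha|<n$ for some $x\in\BB_r$. Then
\[
bm-r\|W^\top\one\|\leq\sum_{i\in I}(\ip{x}{x_i}+b)\leq\sum_{i\in I_x^\alpha}(\ip{x}{x_i}+b)\leq r\sqrt{nB}+bn,
\]
contrary to the hypothesis.

For the theorem, suppose that $|I_x^0|<n$ for a unit vector $x$. The vector $y=Ux$ has fewer than $n$ positive entries, so
\[
\|y\|_1=2\sum_j\max(y_j,0)-\sum_jy_j\leq5\sqrt{Mn}.
\]
Let $S$ index the $k$ entries of largest modulus. Then $\|y_{S^c}\|^2\leq\|y\|_1^2/k\leq M/400$. The same argument for $V$ gives a set $S'$ of $k$ rows with $\|V_{S'}x\|\geq0.99\sqrt M$.

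Put $s=\Pi\one_S$ and $F=U^\top\diag(s)U$. Then $\|s\|^2\leq k$, $\|F\|\leq1.01M$ and $\tr F^2=s^\top G_2s\leq k\gamma$. From $Fx=(1-k/M)U^\top Ux-U^\top y_{S^c}$ we get $\|Fx-Mx\|\leq0.08M$. Therefore
\begin{equation}\label{eq:large}
\sum_{i\in S'}\|Fv_i\|^2=\|V_{S'}F\|_F^2\geq\|V_{S'}Fx\|^2\geq0.8M^3 .
\end{equation}
On the other hand, $s^\top T_ws=\|Fw\|^2-\tr F^2$, so $\E_w(s^\top T_ws)^2=2\tr F^4\leq3M^2k\gamma$. Splitting off the multiple of $\Pi$ shows that $ss^\top=\cJ Z$ with $\|Z\|_F^2\leq k^2+Mk^2/(M-1)\leq3k^2$. Hence
\[
\sum_{i=1}^M(s^\top T_{v_i}s)^2=M\,\E_w(s^\top T_ws)^2+\ip{Z}{\cJ\mathcal E\cJ Z}\leq3M^3k\gamma+3k^2\theta .
\]
By Cauchy--Schwarz over $S'$, the left side of \eqref{eq:large} is at most the left side of \eqref{eq:cubic}. This is a contradiction.
\end{proof}

\subsection{Theorems \ref{thm:A} and \ref{thm:B}, parts (i) and (ii)}
\begin{proof}
We write $O_P$ for bounds in probability. Standard Gaussian concentration gives, w.h.p.,
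\[
\max_{i,j}|\ip{x_i}{x_j}-n\delta_{ij}|=O(\sqrt{n\log n}),\qquad\|W^\top\one\|=(1+o(1))\sqrt{mn},
\]
and $\sqrt A$ and $\sqrt B$ lie within $(1+o(1))\sqrt n$ of $\sqrt m$. Since $m\geq6n$, this implies $A-2\ell\geq m/100$.

\emph{Theorem \ref{thm:A}(i).}
Multiplying the $x_i$ by independent signs $\epsilon_i$ preserves the law of $X$ and does not change $P_i$, $\ell$, $\mu$ or $B$. We average over the signs. Since $\sum_jP_j^2\preceq\ell B\,\Id$, inequality \eqref{eq:khin} for block diagonal matrices gives
\[
\E_\epsilon\max_i\Big\|\sum_{j\neq i}\epsilon_j\ip{x_i}{x_j}P_j\Big\|\leq C\mu\sqrt{\ell B\log n}.
\]
This bounds $\E_\epsilon\max_i\|N_i\|$. Decoupling replaces $N$ by $\sum_i\epsilon_iP_i\otimes N_i'$, where $N_i'=\sum_{j\neq i}\epsilon_j'\ip{x_i}{x_j}P_j$. As $\|\sum_iP_i^2\otimes N_i'^2\|\leq\ell B\max_i\|N_i'\|^2$, a second use of \eqref{eq:khin} gives $\E_\epsilon\|N\|\leq C\mu\ell B\log n$. Altogether,
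\[
\Gamma=O_P\big(n^{3/4}\sqrt m\,\log^{3/4}n\big).
\]
For $b=rn^{3/4}m^{-1/2}\log n$, the right side of \eqref{eq:sbe1} is thus w.h.p.\ at least $bm/(600r\sqrt n)\geq1$.

\emph{Theorem \ref{thm:A}(ii).}
On symmetric matrices, $\E\ip{P_i}{Z}^2=2\|Z\|_F^2+(\tr Z)^2$. So the second moment operator $\Sigma$ of $P_i$ satisfies $\Sigma\succeq2\,\Id$. The vectors $p_i=\Sigma^{-1/2}P_i$ have $\E p_ip_i^\top=\Id$ and $\|p_i\|\leq\|x_i\|^2$. By Cauchy--Schwarz and hypercontractivity, $\E\|p_i\|^2p_ip_i^\top\preceq Cn^2\,\Id$. Then \eqref{eq:ros} gives
\[
\E\Big\|\sum_ip_ip_i^\top-m\,\Id\Big\|=O\big(n\sqrt{m\log n}+n^2\log n\big)=o(m).
\]
Hence $A_2\geq m$ w.h.p. The first term in the bracket of \eqref{eq:sbe2} is then at least $cm(n\log n)^{-1/4}$. Its ratio to the bound on $\Gamma$ is of order $\sqrt m/(n\log n)\to\infty$. So the right side of \eqref{eq:sbe2} exceeds $1$ w.h.p.

\emph{Theorem \ref{thm:B}(i).}
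For $b=3r\sqrt{n/m}$, the left side of the condition in Lemma~\ref{lem:count} is at least $2.5\,r\sqrt{mn}$. The right side is w.h.p.\ at most $(2+6^{-1/2}+o(1))\,r\sqrt{mn}$, which is smaller.

\emph{Theorem \ref{thm:B}(ii).}
We apply Theorem~\ref{thm:cubic} with $M=\lfloor\frac12n^{4/3}\log n\rfloor$. All hypotheses except \eqref{eq:cubic} hold w.h.p.\ by concentration.

Regard $e_j=u_ju_j^\top-\Id$ as vectors. For $z\perp\one$ we have $z^\top G_2z=\|\sum_jz_je_j\|^2$, so $\gamma\leq\|\sum_je_je_j^\top\|$. Here $\E e_je_j^\top\preceq2\,\Id$, and \eqref{eq:ros} gives $\E\gamma=O(n^2\log n)$ as above. Fix $U$ such that $\gamma\leq n^2\log^2n$, $\|U\|^2\leq1.01M$, and all entries of $G-n\,\Id$ are $O(\sqrt{n\log n})$.

Let $\|Z_0\|_F=1$ and $Z=\cJ Z_0$, so that $\|Z\|_F\leq1$ and $|\tr Z|\leq1$. Consider the Gaussian quadratic form
\[
\Psi_w=U^\top D_wZD_wU=\sum_{j,l}Z_{jl}\ip{u_j}{w}\ip{u_l}{w}\,u_ju_l^\top .
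\]
Its variance in Frobenius norm is at most
\[
2\Big\|\sum_{j,l}Z_{jl}\,u_j\otimes u_j\otimes u_l\otimes u_l\Big\|^2=2\ip{Z}{G_2ZG_2}\leq2\gamma^2 .
\]
Its mean is $U^\top(Z\circ(G-n\,\Id))U+nU^\top\diag(z)U$, where $z$ is the diagonal of $Z$. The first term has Frobenius norm $O(M\sqrt{n\log n})$. Writing $z=\Pi z+(\tr Z/M)\one$ bounds the second by $n(\sqrt\gamma+2\sqrt n)$. By hypercontractivity, $\|\Psi_w\|_F$ has $L^4$-norm $O(n^2\log^2n)$.

The variable $\lambda_w=\|D_wU\|^2\leq1.01M\|Uw\|_\infty^2$ has $L^4$-norm $O(nM\log n)$, and so does $\max_i\lambda_{v_i}$. Moreover,
\[
\|T_w\|\leq\lambda_w+\gamma,\qquad\|T_wZT_w\|_F\leq\lambda_w\|\Psi_w\|_F+2\lambda_w\gamma+\gamma^2 .
\]
Thus $\E\|T_wZT_w\|_F^2=O(n^6M^2\log^6n)$ uniformly in $Z_0$. As $\|\cJ\|\leq1$, this bounds $\|\E S_i^2\|$ for each of the $M$ independent centered summands $S_i$ of $\cJ\mathcal E\cJ$. By \eqref{eq:ros},
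\[
\theta=O_P\big(n^3M^{3/2}\log^{7/2}n+n^2M^2\log^3n\big).
\]
For our choice of $M$, both $k^2\gamma/M^3$ and $k^3\theta/M^6$ tend to zero in probability. Hence \eqref{eq:cubic} holds w.h.p.
\end{proof}

\subsection{Lemma \ref{lem:peel}}
\begin{proof}
Averaging preserves the order interval $[0,\Id]$, and $s\mapsto4(s-s^2)$ maps $[0,1]$ to itself. The identity follows by iterating $\cT_tQ_i=F_i^2+Q_{i+1}/4$.
\end{proof}

\subsection{Theorem \ref{thm:pseudo}}
\begin{proof}
Throughout, $n$ is large and $C$ denotes constants that depend only on $\varepsilon$ and $K$. Quietness implies $m\leq n^2$. Put
\[
\Delta=\lceil n^{\varepsilon/50}\rceil,\quad R=n^{1/4-\varepsilon/10},\quad\sigma=n^{-K-6},\quad c=e^{-1/\Delta},\quad s=\sqrt{1-c^2}.
\]
As $\Delta^{-1}\leq s^2\leq2\Delta^{-1}$, there is a constant $J$ with $n^{-C}\leq s^J\leq\sigma$. Let $n'=\lfloor n/(2J)\rfloor$.

\medskip\noindent\textbf{Step 1: A signed measure.}
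Cut the first $2Jn'$ columns of $W$ into two halves and stack them. This gives a Gaussian matrix $(W_1,\dots,W_J)$ with blocks $W_j\in\RR^{2m\times n'}$. Let $y\in\RR^{2m}$ have independent pairs $(y_i,y_{m+i})\sim\nu$, and let $u_1,\dots,u_J$ be uniform in $\{\pm n'^{-1/2}\}^{n'}$. Then $\omega=(y,u_1,\dots,u_J)$ ranges over a finite product space $\Omega$, whose coordinates are the $m$ pairs and the $Jn'$ signs. A function on $\Omega$ has degree at most $k$ if it is a sum of functions of at most $k$ coordinates. Put
\[
u=(cu_1,csu_2,\dots,cs^{J-1}u_J),\qquad\hat x=(u,0,0)\in\RR^n,\qquad\hat v=(0,u,0)\in\RR^n .
\]
Then $\|u\|^2=1-s^{2J}$ and $(W_1,\dots,W_J)u=(W\hat x,W\hat v)$.

Let $z_J\in\RR^{2m}$ be standard Gaussian, with $W,y,u_1,\dots,u_J,z_J$ independent. Define $z_{j-1}=cW_ju_j+sz_j$. Each $z_j$ is standard Gaussian and independent of $(\omega,W_{\leq j})$. If $u^{(j)}$ denotes the first $j$ blocks of $u$, then
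\begin{equation}\label{eq:z}
z_0=W_{\leq j}u^{(j)}+s^jz_j .
\end{equation}
With the orthonormal Hermite polynomials $h_\gamma$ on $\RR^{2m}$, set
\[
\cK(y,z)=\sum_{|\gamma|\leq\Delta}h_\gamma(y)h_\gamma(z),\qquad\cL(F)=\E[F\,\cK(y,z_0)].
\]
Integration against $\cK(y,\cdot)$ evaluates polynomials of degree at most $\Delta$ at $y$. Let $\Epl$ refer to the \emph{planted} law, in which $\omega$ is drawn as above and $W$ is drawn from its conditional law given $\omega$ and $z_0=y$. Explicitly,
\begin{equation}\label{eq:planted}
(W_1,\dots,W_J)=yu^\top+Z(\Id-uu^\top)^{1/2}
\end{equation}
with $Z$ standard Gaussian, and the unused columns remain Gaussian. If $F(\omega,W)$ is a polynomial of degree at most $\Delta$ in $W$, then $\E[F\mid\omega,z_0]$ is one in $z_0$. Hence
\begin{equation}\label{eq:calib}
\cL(F)=\Epl F .
\end{equation}

\noindent\textbf{Step 2: Bounds on $\cL$.}
Let $\varphi$ be a product of at most $k$ factors, $1\leq k\leq\Delta$. Each factor is a coordinate of $z_0$, or a function of one coordinate of $(y,u_1,\dots,u_j)$ that is bounded by $3$. H\"older's inequality gives
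\begin{equation}\label{eq:crude}
|\cL(\varphi G)|\leq n^{C\Delta}\|G\|_{L^2}
\end{equation}
for every $G$. We claim that if $G=G(W_{\leq j},z_j)$ is a polynomial of degree at most $b$ in $z_j$, with arbitrary dependence on $W_{\leq j}$, then
\begin{equation}\label{eq:fine}
|\cL(\varphi G)|\leq n^{Ck}(2R)^b\|G\|_{L^2}.
\end{equation}

For a single pair $\eta\sim\nu$ we have $|h_\gamma(\eta)|\leq(2+2\|\eta\|)^{|\gamma|}$, and $\rho/R\to0$. The Hermite moments of orders one and two vanish. Therefore
\[
\sum_{\gamma}R^{-2|\gamma|}(\E h_\gamma(\eta))^2\leq1+CR^{-6}\|\E\eta^{\otimes3}\|_F^2+CR^{-8}(\E\|\eta\|^4)^2=1+o(1/m).
\]
If $h_\gamma$ is replaced by $fh_\gamma$, the sum is at most $2\|f\|_\infty^2$. Write $\varphi=\varphi_1(y)\varphi_2(u^{(j)})\varphi_3(z_0)$. Multiplying over the $m$ pairs gives
\[
\sum_\gamma R^{-2|\gamma|}\big(\E\varphi_1(y)h_\gamma(y)\big)^2\leq2\cdot18^k .
\]
Let $\psi(z)=\varphi_3(z)\,\E_y[\varphi_1(y)\cK(y,z)]$, a polynomial of degree at most $2\Delta$, and let $\psi_a$ be its Hermite components. Multiplication by a coordinate maps Hermite degree $a$ to the degrees $a\pm1$, each with norm at most $\sqrt{a+1}$. Hence $\|\psi_a\|_{L^2}\leq n^{Ck}R^a$.

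Now $\cL(\varphi G)=\E[\Psi G]$, where $\Psi(W_{\leq j},z_j)=\E_u[\varphi_2\,\psi(z_0)]$. Let $\tilde u$ be an independent copy of $u$, and let $\tilde z_0$ be given by \eqref{eq:z} with $\tilde u$. For fixed $u,\tilde u$, and with $\cT_t$ acting on $z_j$ only,
\[
\E\big[\psi_a(z_0)\,\cT_t\psi_a(\tilde z_0)\big]=\big(\ip{u^{(j)}}{\tilde u^{(j)}}+e^{-t}s^{2j}\big)^a\|\psi_a\|_{L^2}^2 .
\]
Compare powers of $e^{-t}$ and use Khintchine's inequality $\E|\ip{u^{(j)}}{\tilde u^{(j)}}|^l\leq(l/n')^{l/2}$. The Hermite component of $\Psi$ of degree $l$ in $W_{\leq j}$ and degree $b'$ in $z_j$ then has squared norm at most
\[
9^k\,2^{l+b'}(l/n')^{l/2}\|\psi_{l+b'}\|_{L^2}^2\leq n^{Ck}(2R^2)^{b'}\big(2R^2\sqrt{2\Delta/n'}\big)^l .
\]
Since $R^2\sqrt{\Delta/n'}\to0$, summation over $l$ and over $b'\leq b$ proves \eqref{eq:fine}. For $\varphi=1$ the factor $n^{Ck}$ can be replaced by $2$. Taking $j=J$, $b'=0$ and $l\geq1$, we also get
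\begin{equation}\label{eq:norm}
\E[\cK(y,z_0)\mid W]\to1\quad\text{in }L^2 .
\end{equation}

\noindent\textbf{Step 3: Approximate positivity.}
For each coordinate of $\Omega$ fix a basis of functions that contains $1$ and is orthonormal for the uniform measure. These functions are bounded by $3$. A \emph{level-$j$ monomial} is a product of non-constant basis functions of distinct coordinates of $(y,u_1,\dots,u_j)$ and of coordinates of $z_0$, which may repeat. Its degree is the number of factors. There are at most $n^{Ck}$ monomials of degree at most $k$.

We show by induction on $j$ that there are constants $c_j>0$ with the following property. Let $d_j=\lfloor c_j\Delta\rfloor$, and let $\phi$ be the vector of level-$j$ monomials of degree at most $d_j$. Then
\begin{equation}\label{eq:ind}
\cL\big(\phi^\top Q(W_{\leq j})\,\phi\big)\geq-n^{-d_j}\qquad\text{for all measurable }Q\text{ with }0\preceq Q\preceq\Id .
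\end{equation}
For $j=0$ take $c_0=1/2$. Then $Q$ is constant, $\cL$ substitutes $y$ for $z_0$, and the left side is non-negative.

Let $j\geq1$. We can realize $W_j=cV+s\Xi$ and $z_j=(sV-c\Xi)u_j$ with independent standard Gaussian matrices $V,\Xi$. Then $z_{j-1}=Vu_j$, so neither $\phi$ nor $\cK(y,z_0)$ depends on $\Xi$. Averaging over $\Xi$ replaces $Q(W_{<j},W_j)$ by $(\cT_{1/\Delta}Q)(W_{<j},V)$, where the semigroup acts on the last block. For each value of $W_{<j}$, apply Lemma~\ref{lem:peel} with
\[
L=\Delta^2,\qquad t=\Delta^{-3}.
\]
By \eqref{eq:crude}, the remainder $4^{-L}Q_L$ contributes at most $4^{-L}n^{C\Delta}$.

Write $z=z_{j-1}$ and $V=zu_j^\top+Z(\Id-u_ju_j^\top)$, with $Z$ standard Gaussian. The $i$-th of the other terms is $4^{-i}\cL(\|p\phi\|^2)$, where
\[
p=F_i\Big(W_{<j},\ \lambda\big(zu_j^\top+Z(\Id-u_ju_j^\top)\big)+\sqrt{1-\lambda^2}\,\Xi'\Big),\qquad\lambda=e^{-(L-1-i)t},
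\]
and $\Xi'$ is a further standard Gaussian matrix. The triple $\zeta=(u_j,Z,\Xi')$ is independent of $(y,u_{<j},W_{<j},z)$. Let $p=\sum_ap_a$ be the Hermite expansion in $z$.

\emph{Decay of the expansion.}
Fix $W_{<j}$. Let $f$ be an entry of $p$, and $F$ the corresponding entry of $F_i=\cT_tQ_i$. The entries of $Q_i$ are bounded by $1$, so
\[
\frac{\E\|\nabla^lF\|^2}{l!}\leq\sup_a\binom ale^{-2ta}\leq(2t)^{-l}.
\]
An $l$-th derivative of $f$ in $z$ is $\lambda^l$ times the contraction of a slice of $\nabla^lF$ with $u_j^{\otimes l}$. The argument of $F$ is standard Gaussian and independent of $u_j$. The second moment matrix of $u_j^{\otimes l}$ has Frobenius norm $(\E\ip{u_j}{\tilde u_j}^{2l})^{1/2}\leq(2l/n')^{l/2}$. For $l\leq L+1$ it follows that
\begin{equation}\label{eq:decay}
\sum_{a\geq l}\E_{z,\zeta}f_a^2\leq\frac{\E\|\nabla_z^lf\|^2}{l!}\leq\vartheta^{2l},\qquad\vartheta:=(2t)^{-1/2}\Big(\frac{2L+2}{n'}\Big)^{1/4}\leq C\Delta^2n^{-1/4}.
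\end{equation}
Our choice of $\Delta$ and $R$ ensures that $16R\vartheta\leq n^{-\varepsilon/20}$.

Let $|\cdot|_q$ denote the norm of $L^q(z;L^2(\zeta))$. Hypercontractivity gives $|f_a|_q\leq(q-1)^{a/2}\vartheta^a$ for $a\leq L$. Hence $|f_{\leq L}|_8\leq2$, and $|f_{>L}|_8\leq3$ because $|f|\leq1$. Interpolation with $|f_{>L}|_2\leq\vartheta^L$ gives $|f_{>L}|_4\leq3\vartheta^{L/3}$.

\emph{Truncation.}
For an integer $k\leq L$, split
\begin{equation}\label{eq:split}
\|p\phi\|^2=\|p_{\leq k}\phi\|^2+\sum_{\substack{a,b\leq L\\ \max(a,b)>k}}\ip{p_a\phi}{p_b\phi}+\big(\|p\phi\|^2-\|p_{\leq L}\phi\|^2\big).
\end{equation}
Each entry of $\phi$ is a level-$(j-1)$ monomial times a product of signs of $u_j$. Expand the last two parts of \eqref{eq:split} in entries and average over $\zeta$.

Each $\ip{p_a\phi}{p_b\phi}$ becomes a sum of at most $n^{Cd_j}$ terms $\varphi G$. Here $\varphi$ is a product of two level-$(j-1)$ monomials and $G=\E_\zeta[\chi(u_j)f_af'_b]$, with $|\chi|=1$ and entries $f,f'$ of $p$. The function $G(W_{<j},z)$ has degree at most $a+b$ in $z$, and $\|G\|_{L^2}\leq(\sqrt3\,\vartheta)^{a+b}$. By \eqref{eq:fine}, the middle part of \eqref{eq:split} contributes at most
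\[
n^{Cd_j}\sum_{\max(a,b)>k}(4R\vartheta)^{a+b}\leq n^{Cd_j-\varepsilon k/20}.
\]
In the last part, $G=\E_\zeta[\chi\cdot(ff'-f_{\leq L}f'_{\leq L})]$ has $L^2$-norm at most $9\vartheta^{L/3}$. By \eqref{eq:crude}, this part contributes at most $n^{C\Delta}\vartheta^{L/3}$.

In the first part, substitute $z=s^{1-j}(z_0-W_{<j}u^{(j-1)})$ from \eqref{eq:z}. The Hermite coefficients of the entries of $p$ are bounded by $1$. Hence
\[
\E_\zeta\|p_{\leq k}\phi\|^2=\tilde\phi^\top\tilde Q(W_{<j})\tilde\phi,\qquad0\preceq\tilde Q\preceq n^{C(d_j+k)}(1+\|W_{<j}\|_F)^{2k}\,\Id,
\]
where $\tilde\phi$ lists the level-$(j-1)$ monomials of degree at most $d_j+k$. Suppose that $d_j+k\leq d_{j-1}$. On the event $\|W_{<j}\|_F\leq n^2$ we rescale $\tilde Q$ and use the induction hypothesis. On its complement we use \eqref{eq:crude} and the Gaussian tail. So the first part contributes at least $-n^{C(d_j+k)-d_{j-1}}-e^{-n}$.

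The constants $C$ do not depend on $c_j$ or $k$. Choose $k=C_1d_j$, with the integer $C_1$ so large that $Cd_j-\varepsilon k/20\leq-2d_j$. Then choose $c_j$ so small that $d_j+k\leq d_{j-1}$ and $C(d_j+k)-d_{j-1}\leq-2d_j$. As $L=\Delta^2$, all errors are $O(n^{-2d_j})$. Summing with the weights $4^{-i}$ proves \eqref{eq:ind}.

\medskip\noindent\textbf{Step 4: A positive functional on $\Omega$.}
Let $D=d_J$ and $\Lambda_W(F)=\E[F\,\cK(y,z_0)\mid W]$. Let $\mathcal U$ be the uniform average on $\Omega$. Let $\lambda(W)\geq0$ be the least number such that $\Lambda_W(F^2)\geq-\lambda(W)\,\mathcal U(F^2)$ for all $F$ on $\Omega$ of degree at most $D$. The monomials without $z_0$ are an orthonormal basis of these functions for $\mathcal U$. Taking for $Q$ in \eqref{eq:ind} the projection onto the negative eigenspace of their moment matrix under $\Lambda_W$, we get $\E\lambda(W)\leq n^{-D}$. With \eqref{eq:norm}, the event
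\[
\mathcal G=\{\lambda(W)\leq n^{-D/2},\ \Lambda_W(1)\geq\tfrac12,\ \|W\|_F\leq n^2\}
\]
holds w.h.p. On $\mathcal G$ define
\[
\pE_0=\frac{\Lambda_W+n^{-D/2}\,\mathcal U}{\Lambda_W(1)+n^{-D/2}}.
\]
This functional is normalized and non-negative on squares of functions of degree at most $D$. It therefore satisfies the Cauchy--Schwarz inequality for such functions. If $\varphi$ is a monomial on $\Omega$ of degree $k\leq D$, then $3^k\pm\varphi$ is the square of a function of $k$ coordinates, so $|\pE_0\varphi|\leq3^k$. Consequently,
\begin{equation}\label{eq:sup}
|\pE_0F|\leq n^{Ck}\|F\|_\infty\qquad\text{if }\deg F\leq k\leq D.
\end{equation}
Next, let $F(\omega,W)$ have degree at most $\Delta^{0.9}$ both in $\omega$ and in $W$, and let $|F|\leq(n+\|W\|_F)^{C\Delta^{0.9}}$. Then
\begin{equation}\label{eq:transfer}
\E\big[\one_{\mathcal G}\,\pE_0F^2\big]\leq2\,\Epl F^2+n^{-D/4}.
\end{equation}
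Indeed, $\E\Lambda_W(F^2)=\Epl F^2$ by \eqref{eq:calib}. The event $\|W\|_F>n^2$ contributes $O(e^{-n})$ to this expectation. Off that event, $\mathcal U(F^2)\leq n^{o(D)}$, so the rest of $\mathcal G^c$ contributes at least $-n^{-D+o(D)}$. Adding $n^{-D/2}\mathcal U(F^2)$ and normalizing gives \eqref{eq:transfer}.

\medskip\noindent\textbf{Step 5: Removing degeneracy.}
To satisfy the constraints exactly, we add a small independent perturbation $\pi=(S,y^*,\xi,\xi')$. With probability $1-\sigma$ let $S=\emptyset$, and otherwise let $S$ be uniform among the subsets of $I$ of size at most $d$. Let $y^*$ be uniform in $Y^m$, and let $\xi,\xi'$ be uniform in $[-\sigma,\sigma]^n$. Define $\Phi=(x',v',y')\in\RR^n\times\RR^n\times Y^m$ by
\[
x'=\frac12\Big(\hat x+\frac1n\sum_{i\in S}(y_i^*-y_i)x_i\Big)+\xi,\qquad v'=\hat v+\xi',\qquad y_i'=\begin{cases}y_i^*&i\in S,\\ y_i&i\notin S.\end{cases}
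\]
If $f$ has degree at most $k$, then $f\circ\Phi$ has degree at most $k$ in $\omega$. On $\mathcal G$ put
\[
\pE f=\E_\pi\,\pE_0(f\circ\Phi).
\]
This functional is again normalized and non-negative on squares of functions of degree at most $D$. We claim that on $\mathcal G$,
\begin{equation}\label{eq:coercive}
\sup_{\omega,\pi}|p\circ\Phi|^2\leq n^{Cd}\,\pE p^2\qquad\text{if }\deg p\leq d .
\end{equation}

Fix a target $(w^0,y^0)\in[-1,1]^{2n}\times Y^m$. Let $y^S$ be $(y_1,\dots,y_m)$ with the entries in $S$ taken from $y^0$. For a function $g$ of degree at most $d$ on $Y^m$, M\"obius inversion gives
\[
g(y^0)=\sum_{|T|\leq d}\ \sum_{S\subseteq T}(-1)^{|T\setminus S|}g(y^S)=\sum_{|S|\leq d}c_S\,g(y^S),\qquad|c_S|\leq n^{Cd}.
\]
Let $\cK_\sigma$ be the reproducing kernel of the polynomials of degree at most $d$ for the uniform measure on $[-\sigma,\sigma]^{2n}$. Its Legendre expansion shows that $|\cK_\sigma((\xi,\xi'),e)|\leq n^{Cd}(1+\|e\|)^d$. Put $e=w^0-(x'-\xi,v'-\xi')$, which does not depend on $(\xi,\xi')$, and
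\[
\chi=\frac{c_S\,|Y|^{|S|}\,\one[y_S^*=y_S^0]}{\mathbb P(S)}\ \cK_\sigma((\xi,\xi'),e).
\]
The two reproducing identities give $p(w^0,y^0)=\E_\pi[\chi\cdot(p\circ\Phi)]$ for every $\omega$. The function $\chi$ has degree at most $d$ in $\omega$ and is bounded by $n^{Cd}$ on $\mathcal G$. Applying $\pE_0$, Cauchy--Schwarz and \eqref{eq:sup} yields $p(w^0,y^0)^2\leq n^{Cd}\pE p^2$. The coefficients of $p$ are at most $n^{Cd}$ times its supremum over all targets, and $\|x'\|,\|v'\|\leq n^C$ on $\mathcal G$. This proves \eqref{eq:coercive}.

\medskip\noindent\textbf{Step 6: The constraints.}
By \eqref{eq:planted}, under the planted law each $x_i$ is a standard Gaussian vector whose components along $\hat x$ and $\hat v$ have been modified. The following bounds hold in $L^{2\Delta}$:
\begin{equation}\label{eq:pl}
\|\ip{\hat x}{x_i}-y_i\|\leq n\sigma,\qquad\|\ip{\hat v}{x_i}-y_{m+i}\|\leq n\sigma,\qquad\Big\|\frac{\ip{x_i}{x_l}}n-\delta_{il}\Big\|\leq\frac{C\Delta}{\sqrt n}.
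\end{equation}
The first two use $s^J\leq\sigma$, and the last uses $\rho^2\leq\sqrt n$. Since
\[
2\ip{x'}{x_l}-y_l'=(\ip{\hat x}{x_l}-y_l)+\sum_{i\in S}(y_i^*-y_i)\Big(\frac{\ip{x_i}{x_l}}n-\delta_{il}\Big)+2\ip{\xi}{x_l},
\]
this quantity has $L^{2\Delta}$-norm at most $C\Delta^2\rho/\sqrt n$. The same bound holds for $\|x'-\hat x/2\|$.

Assign to the constraints $g$ in \eqref{eq:constraints2}, in the order listed, the nominal values
\[
\bar g=|y_i/2-\theta|,\quad n^{1/4},\quad\tfrac34,\quad\tfrac18,\quad1,\quad\tfrac12 .
\]
Each $\bar g$ depends on at most one label and lies in $[n^{-1},2n]$. The bounds above and the assumption on $\Theta$ show that $(g/\bar g-1)\circ\Phi$ has planted $L^\Delta$-norm at most $n^{-\varepsilon/3}$.

Now let $g=g_1\cdots g_j$ with $j\leq d$. Put $\bar g=\bar g_1\cdots\bar g_j$ and $e=g/\bar g-1$. Let $q=C_2d$ for a large integer constant $C_2$. Since $d\leq\Delta^{1/3}$, we have $4qd\leq\Delta$. H\"older's inequality bounds the planted $L^{4q}$-norm of $e\circ\Phi$ by $(1+n^{-\varepsilon/3})^d-1\leq\frac12n^{-\varepsilon/4}$. The function $(2e)^{2q}\circ\Phi$ has degree $O(\Delta^{2/3})$ in $\omega$ and in $W$, so \eqref{eq:transfer} gives
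\[
\E\big[\one_{\mathcal G}\,\pE(2e)^{4q}\big]\leq3n^{-\varepsilon q}.
\]
There are at most $n^{Cd}$ products $g$. If $C_2$ is large, Markov's inequality shows that w.h.p.\ $\pE(2e)^{4q}\leq n^{-\varepsilon q/2}$ for all of them.

The univariate polynomial $\frac12+e+(2e)^{2q}$ is non-negative, hence a sum of squares. Both $\bar g$ and $\bar g-n^{-d}$ are squares of functions of at most $d$ labels. For $p$ of degree at most $d$, we obtain from Cauchy--Schwarz, \eqref{eq:sup} and \eqref{eq:coercive} that
\begin{align*}
\pE[gp^2]&\geq\tfrac12\pE[\bar gp^2]-\pE[(2e)^{2q}\,\bar gp^2]\\
&\geq\tfrac12n^{-d}\,\pE p^2-n^{-\varepsilon q/4}\big(\pE[\bar g^2p^4]\big)^{1/2}\\
&\geq\big(\tfrac12n^{-d}-n^{Cd-\varepsilon q/4}\big)\pE p^2 .
\end{align*}
Here $C$ does not depend on $C_2$, so the last expression is non-negative for large $C_2$. This proves (a).

For (b), let $a_i'=\one[y_i'>0]$. If $S=\emptyset$ and $a_i'=1$, then $y_{m+i}=0$. The event $S\neq\emptyset$ has probability at most $\sigma$. Hence \eqref{eq:pl} gives
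\[
\E_\pi\Epl\sum_i\big(a_i'\ip{v'}{x_i}\big)^2\leq Cm(n^2\sigma^2+\sigma\rho^2)\leq n^3\sigma .
\]
By \eqref{eq:transfer} and Markov's inequality, w.h.p.\ $\pE\sum_ia_i\ip{v}{x_i}^2\leq n^4\sigma\leq n^{-K-1}$.

For (c), let $F=\sum_ia_i-m\,\mathbb P(y_1>0)$. Then $\E_\pi\Epl(F\circ\Phi)^2\leq n+2d^2$. In the same way, w.h.p.\ $\pE F^2\leq n^{3/2}$. Therefore $\pE\sum_ia_i\leq n/2+n^{3/4}\leq0.6n$.
\end{proof}

\subsection{Theorems \ref{thm:A} and \ref{thm:B}, part (iii)}\label{app:iii}
\begin{proof}
By scaling we may assume $r=1$. Both statements become stronger as $\varepsilon$ decreases, so let $\varepsilon\leq1/10$. Let $[-b,0]$ be the range of the biases. Below we construct an $(\varepsilon/2)$-quiet law $\nu$ such that $Y/2$ has distance at least $\kappa\geq\rho\,n^{-1/2+\varepsilon/2}$ from $[-b,0]$.

Given such a law, apply Theorem~\ref{thm:pseudo} with $\varepsilon/2$ and $\Theta=\{-b,0\}$. For both thresholds, $\sgn(y_i/2-\theta)=2a_i-1$. So for every $\alpha_i\in[-b,0]$, the $i$-th constraint in \eqref{eq:constraints} is a convex combination of two constraints in \eqref{eq:constraints2}. By part (a), a certificate of degree $\lfloor n^{\varepsilon/300}\rfloor$ for $f\geq0$ would imply $\pE f\geq0$.

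\emph{Theorem \ref{thm:A}.}
Here $b=n^{3/4-\varepsilon}m^{-1/2}$, so $n^{-1/4-\varepsilon/2}\leq b\leq n^{1/4-\varepsilon}$.

If $b\leq1/8$, let $\beta=4b$ and let $\nu$ be uniform on the four points
\[
(-\beta,\pm\sqrt2),\qquad\big(\beta\pm\sqrt{2-2\beta^2},\,0\big).
\]
The third moments are $O(b)$, the fourth moments and $\rho$ are $O(1)$, and we can take $\kappa=b$.

If $b>1/8$, let $\beta=8b$. Let $\nu$ give mass $1/(2+2\beta^2)$ to each of the points $(-\beta,\pm\sqrt{1+\beta^2})$, and the remaining mass to $(1/\beta,0)$. The third moments and $\rho$ are $O(b)$, the fourth moments are $O(b^2)$, and we can take $\kappa=1/(4\beta)$.

In both cases $\nu$ has mean zero and identity covariance. Quietness and the bound on $\kappa$ follow from $mb^2=n^{3/2-2\varepsilon}$, $mb^4\leq n^{2-4\varepsilon}$, $m\leq n^{2-\varepsilon}$ and the range of $b$. Part (b) of Theorem~\ref{thm:pseudo} applies. Together with $\pE\|v\|^2\geq1/2$, it gives
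\[
\pE\Big[\sum_ia_i\ip{v}{x_i}^2-n^{-K}\|v\|^2\Big]\leq n^{-K-1}-\tfrac12n^{-K}<0 .
\]

\emph{Theorem \ref{thm:B}.}
Here $b=\frac16\sqrt{n/m}$. Put $p=n/(2m)$. Let $\eta$ take the values $1$, $-2$ and $0$ with probabilities $p$, $p/8$ and $1-9p/8$. Then $\E\eta=3p/4$, $\E\eta^2=3p/2$ and $\E\eta^3=0$. Let the first coordinate of $\nu$ be $(\eta-\E\eta)/\sqrt{\operatorname{Var}\eta}$, and let the second be an independent sign.

The third moments are $O(\sqrt p)$, while the fourth moments and $\rho^2$ are $O(m/n)$. Since $m^3/n^2\leq n^{2-3\varepsilon}$, the law is $(\varepsilon/2)$-quiet. The negative elements of $Y$ are at most $-\sqrt{3p/8}\leq-0.43\sqrt{n/m}$, and the positive element is at least $1$. So we can take $\kappa=\frac1{25}\sqrt{n/m}$, and $\rho/\kappa=O(n^{1/3})$. Part (c) of Theorem~\ref{thm:pseudo} gives $\pE[\sum_ia_i-2n/3]<0$.

In both cases $\pE f<0$, so no certificate exists, and we may take $\delta=\varepsilon/300$.
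\end{proof}

\end{document}
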